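# Pathways, Reactions and Conditional Independence in Steady-State Metabolic Networks with Independent Enzyme Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian graphical models are fitted to metabolomic data in the hope that their edges are reactions, and pathway databases supply priors for them. We determine what such a graph represents when concentrations are steady states of a reaction network whose enzyme activities vary independently. We work mainly in the Gaussian limit of small variation, with a nonsingular Jacobian. In the first part, we give a separation criterion for arbitrary stoichiometry and regulation. For almost all kinetic parameters it describes the conditional independences exactly, and it contains d-separation as a special case. In particular, two metabolites are adjacent exactly when they act on a common reaction or a common elementary pathway, so many sparse networks have a complete Gaussian graph. A weaker criterion remains valid for nonlinear kinetics under monotonicity and uniqueness conditions. In the second part, we show that for almost all parameters the covariance still identifies the reaction graph, as the most parsimonious explanation, in two classes of networks. The first consists of bounded-degree networks with long pathways. The second consists of branched, 2-connected networks of reversible conversions with exchange at every metabolite and no cycle shorter than nine. In both classes a modified structural Bayesian information criterion is consistent when the dimension is fixed.

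## 1. Introduction

Cohort studies now measure many metabolites in each subject, and the results are commonly summarized by a Gaussian graphical model (GGM). This practice owes much to Krumsiek et al [11]. They simulated steady states of small networks with random enzyme activities and found that large partial correlations often mark direct reactions, although an irreversible chain was not recovered.

Zhou et al [21] proposed the structural Bayesian information criterion (SBIC), which pulls the selected graph toward a prior graph built from pathways. In their application they asked whether shared pathways produce conditional dependence, and whether pathways explain all of it. Their data suggested yes to the first question and no to the second. Behind both lies a question that consistency theory for GGM selection does not address: what is the true graph of a metabolic network, and what does the covariance reveal about the reactions?

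Several lines of work bear on this question. The linear response of a steady state to its enzymes is the subject of metabolic control analysis (Reder [16]), and the resulting correlations were studied by Camacho et al [4] and Liebermeister and Klipp [13]. Okada and Mochizuki [14] and Brehm and Fiedler [3] described which responses vanish, and Vassena [20] related their signs to elementary flux vectors. These results concern responses and marginal correlations.

On the statistical side, Markov properties are known for cyclic structural equations (Spirtes [18], Koster [10], Forré and Mooij [7]) and for general systems of equations (Blom et al [1]). They use only the pattern of variables in each equation. They do not use the fact that one flux enters several balance equations with fixed coefficients. Dynamic noise leads to a different model, governed by a Lyapunov equation (Steuer et al [19]), whose independences were determined by Boege et al [2]. We know of no corresponding characterization for variation between subjects.

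In this paper we give that characterization in the Gaussian limit of small, independent enzyme variation. Theorem 1 writes the precision matrix as a sum over reactions minus a sum over elementary pathways. Theorem 2 finds all conditional independences for almost all parameters, and Theorem 3 extends a sufficient condition to nonlinear kinetics. Within the model, sharing an elementary pathway does generically produce an edge, however far apart the two metabolites lie on it. A single regulatory interaction can produce many further edges.

The reactions therefore cannot in general be read from the zeros of the precision matrix. Theorems 4 and 5 show that they can be read from its other algebraic constraints. The first treats bounded-degree networks with long pathways, and the second treats branched open conversion networks without short cycles. Theorem 6 turns these results into consistent versions of SBIC for fixed dimension.

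Section 2 recalls SBIC and defines the model. Section 3 treats conditional independence, and Section 4 treats identifiability and consistency. Section 5 gives two examples and Section 6 concludes. The proofs are in Appendices A–D.

## 2. Gaussian Graphical Model and Steady-State Networks

### 2.1. A brief review of SBIC

Let $X\sim\mathcal N(0,\Omega^{-1})$ be indexed by $V=\{1,\dots,p\}$. The graph of a symmetric matrix joins $i\ne j$ when its $(i,j)$ entry is nonzero, and the Gaussian graph of $X$ is the graph of $\Omega$. A matrix has *pattern* $G'$ if its off-diagonal entries vanish outside the edges of $G'$. We write $|G'|$ for the number of edges.

For $n$ independent observations with empirical covariance $S$, the log-likelihood is $l_n(\Omega)=\frac n2\{\log\det\Omega-\operatorname{tr}(S\Omega)\}$. Let $\tilde G$ be a prior graph and $T>0$ a temperature. To a candidate with graph $G'$, set of precision matrices $\mathcal M$ and complexity $\mathrm{df}$, assign

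$$
\mathrm{SBIC}=-2\sup_{\Omega\in\mathcal M}l_n(\Omega)+\mathrm{df}\cdot\log n+|G'\triangle\tilde G|\,\frac{\log p}{T}.\tag{1}
$$

Zhou et al [21] take $\mathcal M$ to be all positive definite matrices with pattern $G'$, and $\mathrm{df}=|G'|$. An empty prior graph then gives the extended BIC of Foygel and Drton [8].

### 2.2. A model for variation between subjects

A network has $p$ metabolites and $m$ reactions. Its stoichiometric matrix $N\in\mathbb R^{p\times m}$ has nonzero columns $N_r$. The *effectors* $\mathrm{ef}(r)\subseteq V$ of reaction $r$ are the metabolites on which its rate depends. They include its substrates, its products if it is reversible, and any regulators. With log concentrations $x$ and enzyme activities $\xi_r$, a steady state satisfies

$$
Nv=0,\qquad v_r=f_r(x_{\mathrm{ef}(r)},\xi_r).\tag{2}
$$

Suppose the activities have small independent Gaussian fluctuations across subjects. By the implicit function theorem, the rescaled deviation from a nondegenerate reference state converges to the solution $X$ of

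$$
N(RX+\eta)=0,\qquad \eta\sim\mathcal N(0,D).\tag{3}
$$

Here $R_{ri}=\partial f_r/\partial x_i$ vanishes unless $i\in\mathrm{ef}(r)$, and $D$ is positive diagonal. The precision matrix of $X$ is

$$
\Omega=J^\top L^{-1}J,\qquad J=NR,\quad L=NDN^\top.\tag{4}
$$

The *parameters* are $D$ and the entries $R_{ri}$ with $i\in\mathrm{ef}(r)$, subject to $\det J\neq0$. We assume throughout that such parameters exist. Thus $N$ has rank $p$, and the flux space $\ker N$ has dimension $\rho=m-p$.

"Almost all parameters" means all parameters outside the zero set of a nonzero polynomial. Such statements survive sign or stability restrictions that define an open set. Treating the $R_{ri}$ as free follows [3, 14] and suits saturating rate laws. Pure mass action constrains $R$, so it is covered only by the statements made for all parameters.

We use the following objects.

- The **reaction graph** $G$ joins two metabolites if they are effectors of the same reaction.
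- A **pathway** is a nonzero vector of $\ker N$ with minimal support, taken up to scale. These are the elementary flux modes of Schuster and Hilgetag [17] when directions are ignored.
- Two reactions are in the same **block** if they are equal or lie on a common pathway.
- The **pathway graph** $H\supseteq G$ joins two metabolites if each is an effector of some reaction in one common block.

The blocks are the connected components of the matroid of the columns of $N$. They partition the reactions, and a set of reactions is a union of blocks exactly when its span meets the span of its complement only in zero (Oxley [15], Chapter 4).

## 3. Conditional Independence Implied by the Network

### 3.1. Reaction and pathway terms of the precision matrix

Put $\Theta=R^\top D^{-1}R$. Normalize each pathway $z$ by $z^\top D^{-1}z=1$, and put $g_z=R^\top D^{-1}z$. The vector $g_z$ is supported on the effectors of the reactions in $z$.

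**Theorem 1.** *For all parameters of model (3) there are weights $\mu_z>0$, one for each pathway, such that*

$$
\Omega=\Theta-\sum_z\mu_z\,g_zg_z^\top,\qquad \sum_z\mu_z=\rho.\tag{5}
$$

*If every reaction has at most $w$ effectors, then*

$$
\sum_{i,j}\frac{(\Omega_{ij}-\Theta_{ij})^2}{\Theta_{ii}\Theta_{jj}}\le w^2\rho.\tag{6}
$$

*For almost all parameters, the graph of $\Theta$ is $G$ and the graph of $\Omega$ is $H$.*

By (6), at most $w^2\rho/t^2$ normalized entries of $\Omega$ differ from those of $\Theta$ by more than $t$. Large entries can therefore be a good guide to the reactions when there are few independent fluxes, even if the Gaussian graph is complete.

### 3.2. A complete separation criterion

For $B\subseteq V$, let

$$
F_B=\operatorname{span}\{N_r:\mathrm{ef}(r)\cap B\neq\emptyset\}.
$$

This space contains the columns of $J$ indexed by $B$, so $\dim F_B\ge|B|$. Call $B$ **buffered** if equality holds. Such sets are the metabolite parts of the buffering structures of [14]. A union of buffered sets is buffered, because

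$$
\dim F_{B\cup B'}\le\dim F_B+\dim F_{B'}-\dim F_{B\cap B'}\le|B\cup B'|.
$$

For a buffered set $B$, the **reduced network** has metabolites $V\setminus B$. Its columns are the images of the $N_r$ in $\mathbb R^p/F_B$, and reactions with zero image are deleted. The surviving reactions keep their effectors, none of which lies in $B$. Let $H_B$ be the pathway graph of the reduced network.

**Theorem 2.** *Let $A_1,A_2,C$ be disjoint subsets of $V$, with $A_1,A_2$ nonempty. Let $B$ be the largest buffered subset of $V\setminus(A_1\cup A_2\cup C)$. In model (3):*

*(a) if $C$ separates $A_1$ from $A_2$ in $H_B$, then $X_{A_1}\perp X_{A_2}\mid X_C$ for all parameters;*

*(b) otherwise this independence fails for almost all parameters.*

**Remarks.** (i) Take a directed graph, possibly cyclic, and put $N=I$ and $\mathrm{ef}(r)=\{r\}\cup\mathrm{pa}(r)$. Then $V\setminus B$ is the ancestral set of $A_1\cup A_2\cup C$, and $H_B$ is its moral graph. Theorem 2 becomes the soundness and completeness of d-separation for linear structural equations [10, 18].

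(ii) For rational $N$ the criterion can be checked in polynomial time. The set $B$ is the largest minimizer, among the allowed subsets, of the submodular function $\dim F_B-|B|$. The blocks are found by Gaussian elimination.

(iii) Suppose the reactions form one block and the only buffered sets are $\emptyset$ and $V$. Then for almost all parameters there is no conditional independence of any order.

### 3.3. Nonlinear kinetics

Nonlinear feedback can create additional dependence, as Spirtes [18] observed for structural equations. To allow for it, choose any chain of buffered sets $B=B_0\subset B_1\subset\dots\subset B_k=V$, and put

$$
\mathcal R_t=\{r:\mathrm{ef}(r)\cap B_t\ne\emptyset,\ N_r\notin F_{B_{t-1}}\}.
$$

Merge blocks of the reduced network whenever they meet a common $\mathcal R_t$. Let $H_B^+$ join two metabolites if both are effectors in one merged block.

**Theorem 3.** *Let $A_1,A_2,C,B$ be as in Theorem 2. Suppose that the $\xi_r$ are independent with densities, and that each $f_r$ is continuously differentiable with $\partial f_r/\partial\xi_r>0$. Suppose also that (2) almost surely has a solution $x$, and that the balance equations of the reduced network have at most one solution for each $\xi$. If $C$ separates $A_1$ from $A_2$ in $H_B^+$, then $x_{A_1}\perp x_{A_2}\mid x_C$.*

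No smallness or normality is required here. Model (3) is a special case, so the criterion cannot be improved when $H_B^+=H_B$.

## 4. Identifiability of Reactions and Consistency of SBIC

We first allow arbitrary stoichiometry and regulation. For $A\subseteq V$, let $\rho(A)$ be the dimension of the space of $z\in\ker N$ supported on reactions with $\mathrm{ef}(r)\subseteq A$.

**Assumption 1.** The maximum degree of $G$ is at most $d$, where $d\ge1$.

**Assumption 2.** $(4d+2)\rho(A)<|A|$ for every nonempty $A\subseteq V$.

Assumption 2 says that any $k$ independent fluxes together involve more than $(4d+2)k$ effectors. For example, it holds if every reaction lies on an unbranched stretch with more than $4d+2$ intermediate metabolites.

**Theorem 4.** *Under Assumptions 1 and 2, the following holds for almost all parameters of model (3). The matrix $\Theta-\Omega$ has rank $\rho$, and $\Theta$ is the only symmetric matrix $\Theta'$ whose graph has maximum degree at most $d$ and which satisfies $\operatorname{rank}(\Theta'-\Omega)\le\rho$.*

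Consequently, if another network with at most $m$ reactions and degree at most $d$ produces the same covariance, its reaction graph contains $G$.

A sparse matrix minus a low-rank matrix is the form studied by Chandrasekaran et al [5] for latent variables, whose role is played here by the fluxes. Their convex method requires numerical incoherence conditions, whereas Assumptions 1 and 2 concern only the network. For $d\ge2$, the factor $4d+2$ cannot be lowered below $d+1$: for an unbranched chain of $d+1$ metabolites one may take $\Theta'=\Omega$.

Low rank is of no help when there are as many independent fluxes as metabolites. The **open conversion network** of a graph $G'$ is such a case. For each edge $uv$ it has a reversible conversion, with column $e_v-e_u$ and effectors $\{u,v\}$. For each metabolite $i$ it has an exchange with the environment, with column $e_i$ and effector $i$. Its reaction graph is $G'$, and $\rho=|G'|$. Let $\mathcal M(G')$ be its set of precision matrices.

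If $G'$ is connected, Remark (iii) applies. Each conversion forms a pathway with the exchanges at its ends, so there is one block. Moreover, $\dim F_B$ counts the vertices in or adjacent to $B$, so only $\emptyset$ and $V$ are buffered. Thus, generically, conditional independence cannot distinguish any two connected graphs.

**Assumption 1′.** The network is the open conversion network of $G$.

**Assumption 2′.** $G$ is 2-connected, is not a cycle, and has no cycle of length less than nine.

**Theorem 5.** *Under Assumptions 1′ and 2′, the following holds for almost all parameters of model (3). For every graph $G'\ne G$ with $|G'|\le|G|$, the matrix $\Omega$ lies outside the closure of $\mathcal M(G')$. Within $\mathcal M(G)$, it determines the Jacobian $J$ up to row scaling and finitely many alternatives.*

No bound on the degrees or on the strength of coupling is needed. The competitor $G'$ need not satisfy Assumption 2′.

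**Theorem 6.** *Fix the network, the prior graph and the temperature. For almost all parameters of model (3), the following hold with probability tending to one as $n\to\infty$.*

*(a) The SBIC of [21], minimized over all graphs, selects $H$.*

*(b) Suppose Assumptions 1 and 2 hold, and fix $\beta\ge\|\Theta\|$. Take as candidates the pairs $(G',k)$ with $G'$ of maximum degree at most $d$ and $0\le k\le p$. Put $\mathrm{df}=|G'|+pdk$ and*

$$
\mathcal M=\{\Theta'-P'\succ0:\ \Theta'\text{ has pattern }G',\ \|\Theta'\|\le\beta,\ P'\succeq0,\ \operatorname{rank}P'\le k\}.
$$

*Then (1) selects $(G,\rho)$.*

*(c) Suppose Assumptions 1′ and 2′ hold. Take all graphs $G'$ as candidates, with $\mathcal M=\mathcal M(G')$ and $\mathrm{df}=3|G'|$. Then (1) selects $G$.*

## 5. Examples

### 5.1. An unbranched pathway

Let reactions $r=0,\dots,p$ have columns $e_{r+1}-e_r$ and linearized rates $aX_r-bX_{r+1}+\eta_r$. Here $a>0$, $b\ge0$, and the symbols $e_0,e_{p+1},X_0,X_{p+1}$ are zero. With $D=I$, formula (5) gives

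$$
\Omega_{ij}=(a^2+b^2)\,1\{i=j\}-ab\,1\{|i-j|=1\}-\frac{(a-b)^2}{p+1}.
$$

For $b>0$ and large $p$, neighbors stand out against a background of order $1/p$. For $b=0$ every partial correlation equals $1/p$, and the order of the chain is lost. This agrees with the contrast between reversible and irreversible chains reported in [11].

### 5.2. A single inhibitor

Take the irreversible chain with $p\ge2$. Add a metabolite $y$ that has its own exchange reaction and inhibits the reaction consuming metabolite $i$. By Theorem 1, $y$ is generically adjacent to every metabolite of the chain. However, $\{i\}$ is buffered, and reduction deletes the inhibited reaction. By Theorem 2, $y$ is marginally independent of all chain metabolites other than $i$.

One inhibition thus creates a hub with $p$ edges. Of the 20 edges that Zhou et al [21] could not attribute to pathways, eight involve the enzyme inhibitor malonate. The example offers a possible mechanism for such a hub, though we have not analyzed their data.

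## 6. Conclusion

Under small independent enzyme variation, the Gaussian graph of a metabolic steady state is generically its pathway graph. All other conditional independences follow from buffering and separation. In the two classes of Section 4, the covariance also identifies the reaction graph.

The conclusions depend on the independence of enzyme activities. The results of Section 4 also require all metabolites to be measured, and Theorem 6 gives neither a rate in $p$ nor an efficient search algorithm. Identifiability outside the two classes remains open, as does the necessity of the criterion in Theorem 3 when $H_B^+\ne H_B$.

## Appendix A. Proofs of Theorems 1–3

Let $L\succ0$. Let $Y$ have independent columns, and let $Q$ have independent rows with $\ker Q=\operatorname{col}Y$. Then

$$
L^{-1}-L^{-1}Y(Y^\top L^{-1}Y)^{-1}Y^\top L^{-1}=Q^\top(QLQ^\top)^{-1}Q.\tag{7}
$$

Indeed, after multiplication by $L^{1/2}$ on the left and right, both sides are the orthogonal projection onto $\operatorname{col}(L^{1/2}Q^\top)$.

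For a matrix $M$ with $m$ columns and independent rows, put $\Pi(M)=M^\top(MDM^\top)^{-1}M$. Then $\Omega=R^\top\Pi(N)R$, and this expression makes sense even when $J$ is singular. Write $R_a$ for column $a$ of $R$.

**Lemma 1.** *Suppose the columns $J_U$ indexed by $U$ are independent. Let $Q$ have independent rows and kernel $\operatorname{col}J_U$. Then for $a,b\notin U$,*

$$
\Omega_{ab}-\Omega_{aU}\Omega_{UU}^{-1}\Omega_{Ub}=R_a^\top\Pi(QN)R_b.\tag{8}
$$

*If $J$ is nonsingular, this is the $(a,b)$ entry of the precision matrix of $X_{V\setminus U}$.*

*Proof.* Apply (7) with $Y=J_U$, and multiply by $(NR_a)^\top$ on the left and $NR_b$ on the right. The last assertion is the Schur complement formula for a Gaussian marginal. ∎

**Lemma 2.** *The entry $\Pi(M)_{rs}$ is not identically zero in $D$ if and only if the columns $M_r,M_s$ are nonzero and lie in the same block of $M$.*

*Proof.* A zero column gives a zero entry. In a basis adapted to the direct sum of the spans of the blocks, $MDM^\top$ is block diagonal. Hence entries between different blocks vanish. If $M_r\ne0$, then $\Pi(M)_{rr}>0$.

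Now let $r\ne s$ lie in a minimal dependent set $\mathcal C$, and let $M$ have $k$ rows. Apply the Cauchy–Binet formula to $\det(MDM^\top+uu^\top)$ and polarize in $u$. This gives

$$
\det(MDM^\top)\,\Pi(M)_{rs}=\sum_{|I|=k-1}\Big(\prod_{t\in I}D_t\Big)\det[M_I,M_r]\det[M_I,M_s].
$$

Extend $\mathcal C\setminus\{s\}$ to a basis $I\cup\{r\}$. Then $I\cup\{s\}$ is also a basis, so the monomial indexed by $I$ has a nonzero coefficient. ∎

**Proof of Theorem 1.** If $\rho=0$, then $\Omega=\Theta$ and (5) is immediate. Otherwise choose a basis matrix $Y$ of $\ker N$ with $Y^\top D^{-1}Y=I$. By (7), with $D$ and $N$ in place of $L$ and $Q$,

$$
P:=\Theta-\Omega=R^\top D^{-1}YY^\top D^{-1}R.\tag{9}
$$

For each set $I$ of $\rho-1$ reactions, define $c_I\in\mathbb R^\rho$ as follows: $c_I^\top u$ is the determinant formed by the rows $I$ of $D^{-1/2}Y$ and the row $u^\top$. Cauchy–Binet gives

$$
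1+\|u\|^2=\det(Y^\top D^{-1}Y+uu^\top)=1+\sum_I(c_I^\top u)^2.
$$

Hence $YY^\top=\sum_I(Yc_I)(Yc_I)^\top$ and $\sum_I\|c_I\|^2=\rho$.

If $c_I\neq0$, the fluxes vanishing on $I$ form the line spanned by $Yc_I$, so $Yc_I$ is a pathway. Conversely, the rows of $Y$ outside the support of a pathway have rank $\rho-1$, so every pathway arises in this way. Let $\mu_z$ be the sum of $\|c_I\|^2$ over the sets $I$ that give $z$. This proves (5).

By Cauchy–Schwarz within each reaction, $\Theta\preceq w\operatorname{diag}(\Theta)$. Also $0\preceq P\preceq\Theta$ and $\operatorname{rank}P\le\rho$. After normalization by the diagonal of $\Theta$, the matrix $P$ therefore has at most $\rho$ nonzero eigenvalues, each at most $w$. This proves (6).

Finally, for $i\ne j$,

$$
\Theta_{ij}=\sum_rR_{ri}R_{rj}/D_r,\qquad \Omega_{ij}=\sum_{r,s}R_{ri}\,\Pi(N)_{rs}\,R_{sj}.
$$

The monomials $R_{ri}R_{sj}$ are distinct. Together with Lemma 2, this identifies the two graphs. ∎

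**Proof of Theorem 2.** (a) Since $B$ is buffered, $\operatorname{col}J_B=F_B$ for all parameters. By Lemmas 1 and 2, the precision matrix of $X_{V\setminus B}$ has pattern $H_B$. The Gaussian global Markov property gives the claim.

(b) Put $U=V\setminus(A_1\cup A_2\cup C)$. A shortest path in $H_B$ from $A_1$ to $A_2$ avoiding $C$ joins some $a\in A_1$ to some $b\in A_2$, and its interior lies in $U\setminus B$. We construct columns $R_u$, $u\in U$, for which (8) does not vanish identically.

First choose $R_u$, $u\in B$, so that $J_B$ is a basis of $F_B$, and pass to the reduced network. We then treat the vertices of $U\setminus B$ one at a time, at each step passing to the quotient by the newly chosen column of $J$. All spans below are taken in the current quotient $\mathcal W$. We maintain two properties:

1. All surviving reactions have nonzero columns.
2. $\dim F_{U'}>|U'|$ for every nonempty set $U'$ of untreated vertices of $U\setminus B$.

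Both hold initially, the second by the maximality of $B$.

Let $u$ be the next vertex, so that $\dim F_u\ge2$. Choose $y\in F_u$ outside every span of reaction columns that does not contain $F_u$. This excludes only finitely many proper subspaces of $F_u$, one of which is $\{0\}$. Choose $R_u$ so that $NR_u$ has image $y$. In $\mathcal W/\langle y\rangle$, the rank of a set $I$ of reactions drops by

$$
\chi(I)=1\{F_u\subseteq\operatorname{span}I\}.
$$

Property 1 persists because $\dim F_u\ge2$. For property 2, the dimension of $F_{U'}$ drops only if $F_u\subseteq F_{U'}$. In that case it was equal to $\dim F_{U'\cup\{u\}}\ge|U'|+2$, so the property persists.

Now let $I$ be a new block and $I^c$ its complement. Their new ranks add up to $\dim\mathcal W-1$. Therefore, in $\mathcal W$,

$$
\dim(\operatorname{span}I\cap\operatorname{span}I^c)=\chi(I)+\chi(I^c)-1.
$$

The two indicators cannot both equal one, since the intersection would then have dimension one and contain $F_u$. So exactly one of them equals one, and the intersection is zero. It follows that $I$ is a union of old blocks. By property 1, it also follows that the reactions with effector $u$ lie all in $I$ or all in $I^c$. Thus the step splits no block, and it merges all blocks in which $u$ is an effector.

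After the last step, $J_U$ has independent columns and all blocks along the path have been merged. Some reaction with effector $a$ and some reaction with effector $b$ now lie in one block of $QN$. By Lemma 2, the right side of (8) is nonzero for some $D,R_a,R_b$.

Hence the minor $\det\Omega_{U\cup\{a\},\,U\cup\{b\}}$ is a nonzero rational function of $(R,D)$. For almost all parameters, the precision matrix of $X_{A_1\cup A_2\cup C}$ therefore has a nonzero $(a,b)$ entry. This rules out the independence. ∎

**Proof of Theorem 3.** We use the change of variables method of [18], with the fluxes as additional coordinates. Work in the reduced network, with matrix $\bar N$, and write $x$ for $x_{V\setminus B}$. This vector solves the reduced balance equations.

Let $\psi_r(x_{\mathrm{ef}(r)},\cdot)$ be the inverse of $f_r(x_{\mathrm{ef}(r)},\cdot)$. The map $\psi:(x,v)\mapsto\xi$ is continuously differentiable on an open subset of $\mathbb R^{V\setminus B}\times\ker\bar N$, a space of the same dimension as $\xi$. It is injective by the uniqueness assumption, and its image has probability one.

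Let $Y$ be a basis matrix of $\ker\bar N$. The derivative of $\psi$ is $\operatorname{diag}(\partial\psi_r/\partial v_r)\,[-R,\ Y]$, where $R_{ri}=\partial f_r/\partial x_i$ is now a function of $(x_{\mathrm{ef}(r)},v_r)$. Multiply $[-R,\ Y]$ on the left by the invertible matrix obtained by stacking $\bar N$ on $Y^\top$. The product is block triangular, so $\det[-R,\ Y]$ is a constant multiple of $\det(\bar NR)$. If $q_r$ is the density of $\xi_r$, then $(x,v)$ has density proportional to

$$
|\det(\bar NR)|\prod_r q_r(\psi_r)\frac{\partial\psi_r}{\partial v_r},
$$

where the $r$th factor is zero outside the domain of $\psi_r$.

In a basis adapted to the nested spaces $F_{B_t}/F_B$, the matrix $\bar NR$ is block triangular with square diagonal blocks. Its $t$th diagonal block involves only reactions in $\mathcal R_t$. The density is therefore a product over merged blocks, and each factor depends only on the effectors and fluxes of its own merged block.

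The space $\ker\bar N$ is the direct sum of the flux spaces of the merged blocks. Integrating out $v$ thus leaves a density of $x$ that factorizes over cliques of $H_B^+$. Factorization implies the global Markov property (Lauritzen [12], Proposition 3.8). ∎

## Appendix B. Proof of Theorem 4

We use the defect form of Rado's theorem ([15], Chapter 11). For subspaces $\mathcal H_i$, $i\in I$, of a finite-dimensional space, the largest rank of a family $h_i\in\mathcal H_i$ is

$$
\min_{I'\subseteq I}\Big\{\dim\sum_{i\in I'}\mathcal H_i+|I\setminus I'|\Big\}.
$$

By (9), $\operatorname{col}P$ is the image of $\ker N$ under the map with coordinates $h_i(z)=\sum_rR_{ri}z_r/D_r$. As $R_i$ varies, $h_i$ ranges over the span $\mathcal H_i$ of the functionals $z\mapsto z_r$ with $i\in\mathrm{ef}(r)$. Taking annihilators gives

$$
\dim\sum_{i\in I'}\mathcal H_i=\rho-\rho(V\setminus I').
$$

The largest rank is attained outside the zero set of a minor. Hence, for almost all parameters and every $A\subseteq V$,

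$$
\dim\{z\in\ker N:h_i(z)=0\text{ for all }i\notin A\}=\max_{A'\supseteq A}\{\rho(A')-|A'\setminus A|\}.\tag{10}
$$

By Assumption 2, $\rho(\emptyset)\le\rho(\{1\})=0$, and (10) is zero for $A=\emptyset$. So $\operatorname{rank}P=\rho$. For nonempty $A$, Assumption 2 shows that (10) is less than $|A|/(4d+2)$. The same bound then holds for the dimension of the space of vectors in $\operatorname{col}P$ supported on $A$.

Let $\Theta'\ne\Theta$ be symmetric with degree at most $d$. Put $\Delta=\Theta'-\Theta$, let $k$ be its rank, and let $A$ be its set of nonzero rows. Each column of $\Delta$ has at most $2d+1$ nonzero entries, and some $k$ columns span the others. Hence $|A|\le(2d+1)k$, and

$$
s:=\dim(\operatorname{col}P\cap\operatorname{col}\Delta)<\frac{|A|}{4d+2}\le\frac k2.
$$

From the spectral decompositions of $P$ and $\Delta$, write $P+\Delta=M\Lambda M^\top$. Here $\Lambda$ is an invertible diagonal matrix of order $\rho+k$, and $M$ has rank $\rho+k-s$. Sylvester's rank inequality gives

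$$
\operatorname{rank}(\Theta'-\Omega)=\operatorname{rank}(P+\Delta)\ge2(\rho+k-s)-(\rho+k)>\rho.\qquad∎
$$

## Appendix C. Proof of Theorem 5

We recover the edges from the tangent space of the model. Distinguishing models through their Jacobians is an idea used by Hollering and Sullivant [9], and bounding ranks through leading monomials is in the spirit of Draisma [6].

For the open conversion network of any graph $G'$, the map $(R,D)\mapsto(J,L)$ extends to a linear isomorphism onto the pairs of matrices with pattern $G'$ and $L$ symmetric. Let $\mathcal V(G')$ be the Zariski closure of the matrices $J^\top L^{-1}J$ over all invertible complex pairs of this kind. It is irreducible and contains the closure of $\mathcal M(G')$.

For invertible diagonal $\Lambda$, replacing $(J,L)$ by $(\Lambda J,\Lambda L\Lambda)$ leaves $\Omega$ unchanged. These orbits have dimension $p$, so

$$
\dim\mathcal V(G')\le p+3|G'|.\tag{11}
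$$

After such a scaling, a general pair for $G$ has the form $L=I-W$ and $J=(I-W+E)Z$. Here $Z$ is diagonal, $W$ and $E$ have pattern $G$ and zero diagonal, and $W$ is symmetric. In the $p+3|G|$ coordinates $\theta=(Z,W,E)$,

$$
\Omega=\phi(\theta)=Z\{I-W+E+E^\top+E^\top(I-W)^{-1}E\}Z.\tag{12}
$$

Let $\mathcal T$ be the image of the differential $d\phi$ at $\theta$, and put

$$
\mathcal T_i=\{u\in\mathbb C^p:ue_i^\top+e_iu^\top\in\mathcal T\}.
$$

**Lemma 3.** *Under Assumption 2′, there is a nonempty Zariski-open set of $\theta$ on which $d\phi$ is injective and $\dim(\mathcal T_i\cap\mathcal T_j)\le1$ for all distinct nonadjacent $i,j$.*

*Proof.* Where $d\phi$ is injective, $\mathcal T_i\cap\mathcal T_j$ is isomorphic to the kernel of a matrix that is rational in $\theta$. The stated conditions are therefore open, and it suffices to find one point that satisfies them.

Let $\delta$ denote distance in $G$. Every vertex has degree at least two. Since there is no cycle shorter than nine, every path of length at most four is the unique shortest path between its ends.

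*Step 1: leading terms.* In $\phi(Z,\epsilon W,\epsilon E)_{jl}$, the coefficient of $\epsilon^t$ is a sum over walks of length $t$ from $j$ to $l$. Hence

$$
\phi^\epsilon(Z,W,E)_{jl}:=\epsilon^{-\delta(j,l)}\phi(Z,\epsilon W,\epsilon E)_{jl}
$$

extends analytically to $\epsilon=0$. Take the base point $Z=I$, with $W_{jl}=1$ and $E_{jl}=E_{lj}=2$ on every edge. Write a tangent vector as $\dot Z_{jj}=\zeta_j$, $\dot W_{jl}=\omega_{jl}$, $\dot E_{jl}=2\tau_{jl}$.

The $(j,j)$ entry of $d\phi^0$ vanishes exactly when $\zeta_j=0$. Given $\zeta=0$, the entry at an edge $jl$ vanishes exactly when

$$
\omega_{jl}=2(\tau_{jl}+\tau_{lj}).\tag{13}
$$

Given $\zeta=0$, the entry at the ends of a path $v_0,\dots,v_t$ with $2\le t\le4$ vanishes exactly when

$$
\tau_{v_1v_0}+\sum_{s=1}^{t-2}\omega_{v_sv_{s+1}}+\tau_{v_{t-1}v_t}=0.\tag{14}
$$

*Step 2: a determining set of entries.* Fix vertices $i,k$ with $\delta(i,k)=2$. Let $I_{ik}$ consist of $i$, its neighbors, and $k$. Suppose that $d\phi^0(\dot\theta)$ vanishes outside row and column $i$, and also at $(i,l)$ for all $l\in I_{ik}$. We show that $\dot\theta=0$.

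First, $\zeta=0$. For distinct neighbors $c,c'$ of $i$, equation (14) gives $\tau_{ic}+\tau_{ic'}=0$. Define

$$
\tau^*_{ci}=\omega_{ci}-\tau_{ic},\qquad \tau^*_{cj}=\tau_{cj}\quad(j\ne i).
$$

Then (14) holds with $\tau^*$ in place of $\tau$ for every path of length two or three. This is immediate if neither end is $i$. If the path ends with $c,i$, extend it to another neighbor $c'$ of $i$. Equation (14) for the longer path ends with $\omega_{ci}+\tau_{ic'}=\tau^*_{ci}$, as required.

Paths of length two give $\tau^*_{cj}+\tau^*_{cj'}=0$ for distinct neighbors $j,j'$ of any vertex $c$. Call $c$ *fixed* if all $\tau^*_{cj}$ vanish. Then every vertex of degree at least three is fixed, and so is every vertex for which one $\tau^*_{cj}$ vanishes.

Each edge $cc'$ is the middle edge of a path of length three, which gives $\omega_{cc'}=\tau^*_{cc'}+\tau^*_{c'c}$. If $c,c'\ne i$, comparison with (13) yields

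$$
\omega_{cc'}=\tau_{cc'}+\tau_{c'c}=0.
$$

So the property of being fixed passes along the edges of $G-i$. By Assumption 2′, $G-i$ is connected and $G$ has at least two vertices of degree at least three. Hence every $c\ne i$ is fixed. In particular, $\omega_{ci}=\tau_{ic}$ for each neighbor $c$ of $i$.

Let $c$ be the vertex between $i$ and $k$. The entry $(i,k)$ gives $\tau_{ci}=-\tau_{ck}=0$. Equation (13) at the edge $ic$ then gives $\tau_{ic}=0$, so $i$ is fixed. It follows that $\omega_{c'i}=0$ for every neighbor $c'$ of $i$, and (13) gives $\tau_{c'i}=0$. Thus $\dot\theta=0$.

*Step 3: comparison of two scales.* By continuity, $d\phi^\epsilon$ restricted to the entries used in Step 2 has a uniformly bounded left inverse for small $\epsilon>0$. So $d\phi$ is injective at $(I,\epsilon W,\epsilon E)$. Moreover, at this point every $u\in\mathcal T_i$ satisfies

$$
\|u\|_i:=\max_{l\in V}\epsilon^{-\delta(i,l)}|u_l|\le c_0\max_{l\in I_{ik}}\epsilon^{-\delta(i,l)}|u_l|,\tag{15}
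$$

with $c_0$ independent of $\epsilon,i,k$. Indeed, the rescaled matrix $ue_i^\top+e_iu^\top$ equals $d\phi^\epsilon(\dot\theta)$ for some $\dot\theta$. Up to constants, the right side of (15) bounds $\dot\theta$, and $\dot\theta$ bounds the left side.

Let $j\ne i$ be nonadjacent to $i$. Take a path of length four with midpoint $i$. Its ends cannot both be within distance two of $j$, since $j$ would then be the midpoint of the unique shortest path between them. So we may choose $k$ with $\delta(i,k)=2$ and $\delta(j,k)\ge3$.

The vertices $i$ and $j$ have at most one common neighbor $c$. Every other $l\in I_{ik}$ satisfies $\delta(j,l)\ge\delta(i,l)+1$. Let $u\in\mathcal T_i\cap\mathcal T_j$, and suppose $u_c=0$ if $c$ exists. Then (15) gives $\|u\|_i\le c_0\epsilon\|u\|_j$, and by symmetry $\|u\|_j\le c_0\epsilon\|u\|_i$. For $c_0\epsilon<1$ this forces $u=0$. Hence the intersection has dimension at most one. ∎

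**Proof of Theorem 5.** By Lemma 3 and (11), $\dim\mathcal V(G)=p+3|G|$. Suppose that $|G'|\le|G|$ and $\mathcal V(G)\subseteq\mathcal V(G')$. By (11) and irreducibility, the two varieties coincide and $|G'|=|G|$.

The image of the open set in Lemma 3 contains a dense open subset of this variety, and so does the image of the parametrization for $G'$. We may therefore choose a smooth point

$$
\Omega=\phi(\theta)=J'^\top L'^{-1}J'
$$

that lies in both images. The tangent space there is $\mathcal T$, and it contains all derivatives of the parametrization for $G'$.

Let $ij$ be an edge of $G'$, and put $a_l=J'^\top L'^{-1}e_l$. For $l,t\in\{i,j\}$, differentiation with respect to $J'_{lt}$ gives $a_le_t^\top+e_ta_l^\top\in\mathcal T$. So the independent vectors $a_i,a_j$ both lie in $\mathcal T_i\cap\mathcal T_j$. By Lemma 3, $ij$ is an edge of $G$. Hence $G'\subseteq G$, and so $G'=G$.

For each $G'\ne G$ with $|G'|\le|G|$, some polynomial therefore vanishes on $\mathcal V(G')$ but not identically on $\mathcal V(G)$. Its composition with (4) is a nonzero rational function of $(R,D)$. This proves the first assertion.

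Finally, a general fiber of $(J,L)\mapsto\Omega$ has dimension $p$. It is a union of scaling orbits, each of dimension $p$, so it consists of finitely many of them. This proves the second assertion. ∎

## Appendix D. Proof of Theorem 6

There are finitely many candidates, and the last term of (1) does not depend on $n$.

Suppose the true $\Omega$ lies outside the closure of a candidate's set $\mathcal M$. Take a small closed ball around $\Omega$ in the positive definite cone that is disjoint from $\mathcal M$. On this ball, $l_n/n$ converges uniformly to a strictly concave function maximized at $\Omega$. So for some $c>0$, with probability tending to one, $l_n\le l_n(\Omega)-cn$ on the boundary of the ball. By concavity the same bound holds outside the ball. The candidate therefore loses to any candidate that contains $\Omega$.

If $\Omega$ lies in the closure of $\mathcal M$, then $0\le\sup_{\mathcal M}l_n-l_n(\Omega)=O_P(1)$, by comparison with the unrestricted model. It thus suffices to show that the claimed candidate contains $\Omega$ and has strictly smaller $\mathrm{df}$ than every other candidate whose closure contains $\Omega$.

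For (a) this is Theorem 1, and for (c) it is Theorem 5. For (b), the candidate $(G,\rho)$ contains $\Omega$ by (9). The bound $\beta$ makes every $\mathcal M$ closed in the positive definite cone. If a candidate with $k\le\rho$ contains $\Omega$, then Theorems 1 and 4 give $k=\rho$ and $G'\supseteq G$. If $k>\rho$, then $\mathrm{df}\ge pd(\rho+1)>|G|+pd\rho$, because $|G|\le pd/2$. ∎
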